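# The Lowest Symmetric Plateau of the Ultra-Wide Soft Committee Machine with a Random Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the generalization error of a soft committee machine can be if its hidden units do not specialize. Inputs are Gaussian in $N$ dimensions. The teacher has $M$ random unit weight vectors, with $M\to\infty$ at most polynomially in $N$. The student has $K$ unit weight vectors and fixed output weights $\sqrt M/K$. We prove a lower bound for every $K$ and every square-integrable activation. We construct students that attain it when $K\gg M$ and the activation is even or odd up to an affine term, as ReLU and erf are. The optimal plateau is then a staircase in $M$. The component of Hermite degree $p\ge3$ can be learned completely once $M\ge N^{p-1}/(p!E_p^2)$, where $E_p$ is the ground-state energy of the spherical $p$-spin glass. Under the same assumptions, for $M\propto N^{p-1}$, we obtain the entire learning curve of the annealed ensemble restricted to unspecialized students. Below an explicit teacher width, this curve has a kink at the glass transition of the $p$-spin model.

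## I. Introduction

The soft committee machine (SCM) is a standard model in the statistical mechanics of learning [1–3]. A student with $K$ hidden units learns from a teacher with $M$ hidden units and $N$ inputs. Its generalization error $\varepsilon_g$ first falls to a symmetric plateau, on which no student unit is aligned with a particular teacher unit. Further progress is attributed to specialization.

Afanah and Rosenow [4] studied how this picture depends on $(N,K,M)$, using three aggregated order parameters and a second-order expansion in the overlaps. For ReLU and $K=M\gg1$, their plateau drops from $1/4-1/(2\pi)$ at $M\ll N$ to $1/4-3/(4\pi)$ at $M=N$. They argue that this eightfold gain involves no specialization. They also find that a wider student has a somewhat lower plateau. These observations raise a question that a second-order expansion cannot answer: how low can the plateau go?

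We measure specialization through the student–teacher overlaps $R_{ij}$ by
$$\tilde m=\frac1K\sum_{i=1}^K\max_j|R_{ij}| ,\tag{1}$$
and call a student unspecialized if $\tilde m\to0$. For orthonormal teachers, the value $1/4-3/(4\pi)$ can at best be halved. For random teachers, which allow $M>N$, we show that this remains true as long as $M\ll N^3$. At $M\propto N^3$ the plateau drops again, because the student can assemble the teacher's quartic component from low-lying states of a spin glass. These states have vanishing overlap with every teacher unit. Theorem 1 gives the optimal plateau for all polynomial $M$, and Theorem 2 gives the annealed learning curve of unspecialized students on each step. Attainment of the bound and the learning curve require $K\gg M$ and a parity condition on the activation.

The closest lower bound known to us is that of Mondelli and Montanari [5], who treat students weakly correlated with the teacher under conditions that restrict the widths. For $K=M\propto N$, replica and dynamical calculations find that only the first two Hermite components are learned before specialization [6,7]. A replica treatment for $K=M\ll N$ is given in [8]. Staircases also occur for kernel methods [9], as functions of the number of features or examples.

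The scale $N^{p-1}$ and the spin-glass nature of the cross-talk are familiar from dense associative memories [10]. Our construction smooths Subag's second-moment count of critical points [11] and uses the description of pure states as bands around those points [12]. Truncated second moments were applied to spherical models in [13].

## II. Model

We rescale the weight vectors of [4] to unit length. For a standard Gaussian input $\xi\in\mathbb R^N$,
$$\sigma=\frac{\sqrt M}{K}\sum_{i=1}^K g(J_i\cdot\xi),\qquad \tau=\frac1{\sqrt M}\sum_{j=1}^M g(B_j\cdot\xi),\qquad \varepsilon_g=\tfrac12\,\mathbb E_\xi(\sigma-\tau)^2 ,$$
and $R_{ij}=J_i\cdot B_j$. Except in Sec. III A, the $B_j$ are independent and uniform on the sphere, and $M\to\infty$ with $\ln M=O(\ln N)$.

The activation $g$ is square integrable for the Gaussian measure. With $h_\ell$ the orthonormal Hermite polynomials, set $c_\ell=(\mathbb E\,gh_\ell)^2$ and $k(t)=\sum_\ell c_\ell t^\ell$. We say that $g$ has *pure parity* if it is even or odd after subtraction of an affine function.

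Throughout, $\theta=\ln N/\sqrt N$ and $m(w)=\max_j|w\cdot B_j|$. Integrals over spheres use the uniform probability measure. The symbol $\tilde O$ hides powers of $\ln N$, and *negligible* means smaller than every power of $1/N$. Random $o(1)$ terms vanish in probability.

Let $d_\ell\sim N^\ell/\ell!$ be the dimension of the spherical harmonics of degree $\ell$, and $\Pi_\ell$ the projection onto them. The Gegenbauer polynomials with $P_\ell(1)=1$ factor as $P_\ell(w\cdot w')=Y_\ell(w)\cdot Y_\ell(w')$, and $|\int fY_\ell|^2=\|\Pi_\ell f\|_2^2/d_\ell$. Comparing moments gives, coefficient by coefficient,
$$\sqrt{d_\ell}\,P_\ell(x/\sqrt N)=h_\ell(x)+O(1/N).\tag{2}$$
For fixed $\ell$ and large $N$, it follows that $P_\ell(t)=t^\ell+O(1/N)$, and that $|P_\ell(t)|\le2|t|^\ell$ when $|t|\ge\theta$. Laplace's formula $P_\ell(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,X)^\ell$, with $X$ a coordinate on $S^{N-2}$, gives
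$$|P_\ell(t)|\le C_n\theta^n\qquad(|t|\le2\theta,\ \text{all }\ell\ge n).\tag{3}$$

Each $t^n$ is a convex combination of the $P_\ell$ of the same parity, and the weight of $P_n$ tends to one. Hence $k=\sum_\ell c_{\ell,N}P_\ell$, with $c_{\ell,N}\ge0$ and $\sum_\ell|c_{\ell,N}-c_\ell|\to0$. If $\mu$ and $\nu$ are the empirical measures of the $J_i$ and the $B_j$, then
$$\varepsilon_g(\mu)=\frac12\sum_{\ell\ge1}c_{\ell,N}\Delta_\ell,\qquad \Delta_\ell=M\,|\mu Y_\ell-\nu Y_\ell|^2 .\tag{4}$$
We use (4), and $\tilde m=\int m\,d\mu$, for arbitrary probability measures $\mu$. For $\ell\ge1$, the quantity $M|\nu Y_\ell|^2$ has mean $1$ and variance at most $2/d_\ell$. If $g$ has pure parity, then $c_{\ell,N}=0$ for all $\ell\ge2$ of the other parity.

The spherical $p$-spin glass, $p\ge3$, is the centered Gaussian field $X_p(w)$ with covariance $(w\cdot w')^p$. Let $\zeta$ be the unique positive root of $(1+\zeta)\ln(1+\zeta)-\zeta=\zeta^2/p$. By [14, Prop. 3], $\mathbb E\max X_p/\sqrt N\to E_p$, where
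$$E_p^2=\frac{(p+\zeta)^2}{p(1+\zeta)}=\min_{0<z<1}\frac{[1+(p-1)z]\ln(1/z)}{1-z}.\tag{5}$$
The second equality follows by differentiation, with the minimum at $z=1/(1+\zeta)$.

Set $q_c=\zeta/(1+\zeta)$ and $\beta_c^2=(1+\zeta)/(pq_c^{p-2})$. Here and below, $\beta$ is the inverse temperature of the spin glass and is unrelated to the training temperature. For $\beta\le\beta_c$, define $\mathcal E(\beta)=\beta$ and $I(\beta)=\beta^2/2$. For $\beta\ge\beta_c$, define $q\in[q_c,1)$, $\pi_i$ and $\Sigma$ by
$$p(1+\zeta)\beta^2q^{p-2}(1-q)^2=1,\qquad \pi_i=\binom pi q^{p-i}(1-q)^i,\qquad \Sigma=\sum_{i=2}^p\pi_i ,$$
and put
$$\mathcal E(\beta)=E_pq^{p/2}+\beta\Sigma,\qquad I(\beta)=\tfrac12\beta^2\Sigma-\tfrac12\ln(1-q).\tag{6}$$
Both functions are continuous, and $\mathcal E\to E_p$ as $\beta\to\infty$. The free energy is $F=\beta\mathcal E-I$ [12,15]. We need only
$$\limsup_{N\to\infty}\frac1N\,\mathbb E\ln\int e^{\beta\sqrt NX_p(w)}dw\le F(\beta).\tag{7}$$
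For $\beta\le\beta_c$ this is Jensen's inequality. Otherwise it is the Crisanti–Sommers formula [14, Eqs. (6) and (7)], evaluated at the step function equal to $\zeta(1-q)/q$ on $[0,q)$ and to $1$ on $[q,1]$.

## III. Results and Discussion

### A. Plateau for an orthonormal teacher

For ReLU, the part $k_4(t)=\sum_{\ell\ge4}c_\ell t^\ell$ of the kernel is even and nonnegative, with $k_4(1)=1/4-3/(4\pi)$. The lower powers contribute nonnegatively to $\varepsilon_g$, as do the off-diagonal student–student terms of $k_4$. Orthonormality gives $\sum_jk_4(R_{ij})\le k_4(1)m(J_i)$. Therefore
$$\varepsilon_g\ge\Big(\frac14-\frac3{4\pi}\Big)\Big(\frac12+\frac M{2K}-\tilde m\Big).$$
No unspecialized student with $K=M$ improves on the plateau of [4], and widening can at most halve it. The construction in Appendix C 2 attains one half for $K\gg M\gg1$.

### B. Plateau for a random teacher of polynomial width

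Define
$$b_\ell=\sqrt{\frac{\ell!\,M}{N^{\ell-1}}},\qquad \varepsilon_*=\frac12\sum_{\ell\ge3}c_\ell\,(1-b_\ell E_\ell)_+^2 .\tag{8}$$

**Theorem 1.** *Fix $\delta>0$. With probability tending to one over the teacher, the following hold.*

*(a) Every student, of any width, satisfies $\varepsilon_g\ge\varepsilon_*-8k(1)\tilde m-\delta$.*

*(b) If $g$ has pure parity, then for every $K$ there is a student with $\max_{ij}|R_{ij}|\le\delta$ and $\varepsilon_g\le\varepsilon_*+k(1)M/(2K)+\delta$.*

Part (a) holds for all weight configurations simultaneously. It therefore applies to every training algorithm and every amount of data.

For ReLU, $c_4=1/(48\pi)$ and $E_4\approx1.794$. With $M_c=N^3/(24E_4^2)\approx0.0129N^3$, the first step is as follows.

| Teacher width | Optimal plateau |
|---|---|
| $1\ll M\ll N^3$ | $\frac18-\frac3{8\pi}\approx0.00563$ |
| $M\propto N^3$ | $\frac18-\frac{37}{96\pi}+\frac1{96\pi}\big(1-\sqrt{M/M_c}\big)_+^2$ |
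| $M_c\le M\ll N^5$ | $\frac18-\frac{37}{96\pi}\approx0.00232$ |

Further steps occur at $N^5,N^7,\dots$. For erf, the first step ends at $M=N^2/(6E_3^2)\approx0.0607N^2$.

Equation (8) has a simple interpretation. The correlation of a unit $w$ with the teacher in degree $p$ is $\sum_jP_p(w\cdot B_j)$. A specialized unit collects the value $1$ from a single term. An unspecialized unit must collect it from the cross-talk of all terms, which behaves like $b_pX_p/\sqrt N$ and cannot exceed $b_pE_p$. The difficult direction is attainment. The student needs many near-ground states, whose unwanted components cancel in every degree present in the loss.

### C. Learning curves for $M\propto N^{p-1}$

The annealed ensemble of [4] weights students by $\exp(-\alpha NK\varepsilon_g)$, where $\alpha$ is the scaled dataset size. We restrict it to $\tilde m\le\delta_N$, for any sequence $\delta_N\to0$ with $\delta_N\ge\theta$, and denote the average by $\langle\cdot\rangle_\alpha$.

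**Theorem 2.** *Let $g$ have pure parity, $p\ge3$, $c_p>0$, $b_p\to b\in(0,\infty)$ and $K/M\to\infty$. For each $\alpha>0$, the equation*
$$\beta=\alpha c_pb\,[1-b\,\mathcal E(\beta)]\tag{9}$$
*has a unique positive root, and in probability*
$$\langle\varepsilon_g\rangle_\alpha\to\varepsilon_\beta:=\frac{c_p}2[1-b\,\mathcal E(\beta)]^2+\frac12\sum_{\ell>p}c_\ell .\tag{10}$$

While $\beta\le\beta_c$, the first term equals $c_p/[2(1+\alpha c_pb^2)^2]$, the form familiar from kernel regression. If $b\beta_c\ge1$, this holds for all $\alpha$. If $b\beta_c<1$, it ends at
$$\alpha_g=\frac{\beta_c}{c_pb\,(1-b\beta_c)} .$$
The learning curve has a kink there. Indeed, $\mathcal E'(\beta_c-)=1$, whereas differentiating (6) gives
$$\mathcal E'(\beta_c+)=\Sigma+pq_c^{p-1}(1-q_c)\frac{\zeta-p+2}{2\zeta-p+2}<1-q_c^p .$$
For ReLU and $p=4$, the kink is present when $M/N^3$ tends to a positive value below $1/(24\beta_c^2)\approx0.0211$. As $\alpha\to\infty$, the curve approaches the plateau of Theorem 1.

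## IV. Conclusion

For activations of pure parity, we have determined how far the symmetric plateau of the SCM can be lowered by widening the student and a random teacher. The ReLU value of [4] can be halved, and it cannot be reduced further until the teacher has of order $N^3$ units. On each subsequent step, ultra-wide unspecialized students are described exactly by a spherical spin glass. A kink in their learning curve thus need not signal specialization.

Theorem 2 concerns the restricted ensemble, which need not be the equilibrium state. We have not determined the optimal plateau at fixed $K/M$, and we give no efficient algorithm for finding the optimal students.

## Appendix A: Derivation of the lower bound

In proving Theorem 1 we may pass to a subsequence on which every $b_\ell$ converges in $[0,\infty]$.

Fix $\ell\ge3$ with $b_\ell\to b<\infty$. Let $\hat P$ be $P_\ell$ times the piecewise linear cutoff equal to $1$ on $[-\theta,\theta]$ and to $0$ outside $[-2\theta,2\theta]$. Put $H(w)=\sum_j\hat P(w\cdot B_j)$.

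**Lemma 3.** *With probability tending to one, $|\sum_jP_\ell(w\cdot B_j)-H(w)|\le8m(w)$ for all $w$. Moreover, $\max H\le bE_\ell+o(1)$. If $b>0$, then $N^{-1}\ln\int e^{N\beta H/b}\le F(\beta)+o(1)$, with $F$ taken at $p=\ell$.*

*Proof.* Write $B_j=Z_j/|Z_j|$ with $Z_j$ standard Gaussian, and let $n=\lceil5/\theta^2\rceil$. A Gaussian matrix with at most $n$ rows and $N$ columns has norm at most $\frac32\sqrt N+\sqrt n$, except with probability $e^{-N/8}$. There are $e^{o(N)}$ sets of at most $n$ teacher units. With probability tending to one, every such set therefore has $\sum(w\cdot B_j)^2\le4$ for all $w$. Since $n\theta^2\ge5$, fewer than $n$ overlaps exceed $\theta$ in modulus. Their total contribution is at most $2\sum|w\cdot B_j|^\ell\le8m(w)$.

For the other claims we use Lindeberg replacement, as in [16]. For a probability measure $\varpi$ and $0<T\le N\ln^2N$, let $\Phi(V)=T^{-1}\ln\int e^{TV}d\varpi$. Replace the summands of $H$ one at a time by independent copies of $X_\ell/\sqrt{d_\ell}$, and expand $\Phi$ in the summand $X$ being replaced.

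The means differ negligibly, and the covariances differ by $O(1/(Nd_\ell))$. By Jensen's inequality, the third-order remainder is at most
$$CT^2\langle|X|^3e^{T|X|}\rangle\langle e^{T|X|}\rangle,$$
where the Gibbs average omits $X$ and is independent of it. Its expectation is $O(T^2\theta^{3\ell})$, by (3) and $T\theta^\ell\to0$. Summing over $j$ gives
$$\mathbb E\Phi(H)-\mathbb E\Phi\big(\sqrt{M/d_\ell}\,X_\ell\big)=\tilde O(N^{-1}+N^{1-\ell/2}).$$
The Efron–Stein inequality gives $\operatorname{Var}\Phi(H)\le CM\theta^{2\ell}\to0$.

Taking $\varpi$ uniform and using (7) proves the last claim. For the maximum, take $T=N\ln^2N$ and let $\varpi$ be uniform on a net of mesh $1/(MN^2)$ and size $e^{O(N\ln N)}$. Then $\max H\le\Phi(H)+o(1)$, and (5) applies. ∎

For fixed $a\ge0$, expanding $|\nu Y_\ell-\mu Y_\ell-a\,\nu Y_\ell|^2\ge0$ now gives, uniformly in $\mu$,
$$\Delta_\ell\ge2a\Big(1-\int H\,d\mu-8\tilde m\Big)-a^2-o(1).\tag{A1}$$
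With $a=(1-bE_\ell)_+$, the right side is at least $a^2-16\tilde m-o(1)$. Sum over finitely many $\ell$ in (4) and discard the remaining nonnegative terms. Since $\sum c_\ell<\infty$, this proves Theorem 1(a), for every probability measure $\mu$.

## Appendix B: Construction of the trial density

Let $\Omega=\{w:m(w)\le\theta\}$. Its complement has negligible volume.

**Proposition 4.** *Let $p\ge3$, $b_p\to b\in(0,\infty)$, $\beta>0$ and $\eta=\sqrt{N/M}$. There are numbers $\mathcal E_N\to\mathcal E(\beta)$ and a function $\bar L\ge0$ of $w$ and the teacher, invariant under joint rotations and vanishing outside $\Omega$, such that*
$$G=\bar L-1-\mathcal E_N\,\eta\sqrt{d_p}\sum_jP_p(w\cdot B_j)$$
*satisfies, for large $N$,*
$$\mathbb E\|\Pi_{\le p-2}G\|_2^2\le N^{-1/3},\qquad \sup_{\ell\ge p}M\,\mathbb E\Big|\int GY_\ell\Big|^2\le N^{-1/3}.\tag{B1}$$
*In addition, $\mathbb E\bar L\le1$ and $\mathbb E\bar L\ln\bar L\le NI(\beta)+o(N)$.*

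We take $\beta\ge\beta_c$ until the last subsection. We repeatedly use
$$\eta\asymp N^{1-p/2},\qquad \theta^{p-2}=\tilde O(\eta),\qquad N\eta^2=O(1),\qquad \eta^2=O(M^{-1/2}).$$
We also need
$$\beta^2\Sigma=\frac1{p(1+\zeta)}\sum_{i=2}^p\binom pi\Big(\frac{1-q}q\Big)^{i-2}<\frac12 .\tag{B2}$$
To check this, apply $(1+\zeta)\ln(1+\zeta)-\zeta\ge\zeta^2/(2+2\zeta/3)$, which gives $\zeta\ge\frac32(p-2)$. The first term in (B2), including the prefactor, is then at most $(p-1)/(3p-4)$. Since $(1-q)/q\le1/\zeta$, successive ratios are at most $2/9$. The total is at most $22/45$ for $p=3$ and at most $27/56$ for $p\ge4$.

### 1. The weights

Fix $0<E<E_p$ and $s<1$ with $E^2<sE_p^2$, and put $\lambda=s/(1-s)$. Give the $B_j$ independent random lengths so that they become standard Gaussian vectors $Z_j$.

For $i\ge1$, obtain $\hat h_i$ from $h_i$ by clipping its argument to $[-\ln N,\ln N]$ and then centering. Set $\hat h_0=1$. These functions are $\tilde O(1)$, and they differ negligibly from $h_i$ in every fixed Gaussian $L^n$.

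For an orthonormal frame $\mathsf f=(v,u)$, write $x_j=v\cdot Z_j$ and $y_j=u\cdot Z_j$. Define
$$\psi=E\hat h_p(x),\qquad \varphi=\beta\sum_{i=2}^p\sqrt{\pi_i}\,\hat h_{p-i}(x)\hat h_i(y),\qquad \omega=(1+\eta\psi)(1+\eta\varphi).$$
For large $N$, $\omega$ is a probability density relative to the Gaussian measure. Up to a negligible error, $\omega=1+\eta\Psi+\eta^2\Psi_1$. Here $\Psi$ is $\psi+\varphi$ without hats and has Hermite degree exactly $p$, while $\Psi_1$ is a fixed polynomial containing only Hermite degrees $\ge2$.

Let $\chi=(1+O(\eta))\hat h_{p-1}$ be normalized by $\mathbb E\chi^2\omega=1$. Set
$$a_j=\frac{\chi(x_j)}{\sqrt{\sum_i\chi(x_i)^2}},\qquad S=\frac1{\sqrt M}\sum_j[\hat h_p(x_j)-\eta E],\qquad V=\sum_ja_j(Z_j-x_jv),$$
$$L_v=(1+\lambda)^{N/2}e^{-\lambda(S^2+|V|^2)/2}\prod_j[1+\eta\psi(x_j)],\qquad \Lambda_{v,u}=\prod_j[1+\eta\varphi(x_j,y_j)].$$
The weight $L_v$ selects centers with energy $E$ and small gradient. The weight $\Lambda_{v,u}$ describes thermal fluctuations in a band around the center.

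Put $\mathcal L_{\mathsf f}=L_v\Lambda_{v,u}/\kappa$, with $\kappa$ chosen so that $\mathbb E\mathcal L_{\mathsf f}=1$. Integrating out the coordinates orthogonal to the frame gives
$$\kappa=(1+\lambda)\,\mathbb E_\omega e^{-\lambda[S^2+(u\cdot V)^2]/2},$$
where the pairs $(x_j,y_j)$ are independent with density $\omega$. The central limit theorem gives $\kappa\to1$.

We call $\mathcal L_{\mathsf f}\,d\mathbb P$ the *planted law*. Under it, the joint density of the pairs relative to $\omega^{\otimes M}$ is bounded by a constant. Given the pairs, the other $N-2$ coordinates of $Z_j$ are centered Gaussian with covariance $(1-sa_j^2)\mathbb 1$.

### 2. The two-point function

Primes refer to a second frame. Let $t=v\cdot v'$, and let $r$ be the largest modulus among the four overlaps between the frames. Integrating out the coordinates orthogonal to their span, of dimension $n=4$, gives
$$\mathbb E[L_v\Lambda_{v,u}L_{v'}\Lambda_{v',u'}]=(1+\lambda)^n(\mathbb E\omega\omega')^M\,\mathbb E_*\Big[e^{-\lambda|W|^2/2}(1-s^2\hat\rho^2)^{-(N-n)/2}\Big].\tag{B3}$$
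Under $\mathbb E_*$, the projections of the $Z_j$ are independent with density proportional to $\omega\omega'$. Here $\hat\rho=\sum_ja_ja_j'$, and $W\in\mathbb R^{2n}$ consists of $S$, $S'$ and the components of $V$, $V'$ in the span. The same formula with $n=2$, $\varphi=0$ and $r=|t|$ gives $\mathbb EL_vL_{v'}$.

Let $\bar W$ be $W$ with $a_j$ replaced by $\chi(x_j)/\sqrt M$, and likewise for $a_j'$. It is a normalized sum of independent, identically distributed vectors.

Since $\chi\omega=h_{p-1}(x)+O(\eta)$ in $L^2$, the ratio $\rho=\mathbb E_*\chi\chi'/(\mathbb E_*\chi^2\,\mathbb E_*\chi'^2)^{1/2}$ equals $t^{p-1}+O(\eta r^{p-1}+\eta^2)$. Hoeffding's inequality for the three empirical means in $\hat\rho$ gives
$$\mathbb P_*(|\hat\rho-\rho|>x)\le6\exp(-Mx^2/\ln^CN).$$
The last factor in (B3) lies between $1$ and $e^{CN\hat\rho^2}$. Its expectation is therefore at most
$$e^{2CN\rho^2}\,[1+\tilde O(\eta^2)].\tag{B4}$$

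### 3. Correlated centers

We claim that for each $t_0>0$ there is $c>0$ such that
$$\iint\mathbb EL_vL_{v'}\le e^{o(N)},\qquad \iint_{|t|\ge t_0}\mathbb EL_vL_{v'}\le e^{-cN}.\tag{B5}$$

Put $\bar t=\sqrt{1-t^2}$. In the plane of $v,v'$, use Gaussian coordinates $(x,y)$ and $(x',y')=(tx+\bar ty,\ \bar tx-ty)$. The cross-covariance of $(h_p(x),h_{p-1}(x)y)$ with its primed version is
$$A=\begin{pmatrix}t^p&\sqrt p\,t^{p-1}\bar t\\ \sqrt p\,t^{p-1}\bar t&(p-1)t^{p-2}\bar t^{\,2}-t^p\end{pmatrix},\qquad \|A\|\le1,\quad \det A=-t^{2p-2}.$$
Uniformly in $t$, $\bar W$ has mean $\mathbf m+o(\sqrt N)$ and covariance $\mathcal C+o(1)$, where
$$\mathbf m=E\sqrt N\,(Ae_1,Ae_1),\qquad \mathcal C=\begin{pmatrix}\mathbb 1&A\\A&\mathbb 1\end{pmatrix}.$$

By Hoeffding's inequality with tolerance $N^{-1/4}$, we have $\hat\rho=t^{p-1}+o(1)$ and $|W|^2\ge(1-o(1))|\bar W|^2$ outside an event of probability $\exp(-N^{5/4})$. All factors in (B3) are at most $e^{O(N)}$, so this event can be discarded.

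Now use $|\bar W|^2\ge2\mathbf z\cdot\bar W-|\mathbf z|^2$ with $\mathbf z=(\mathbb 1+\lambda\mathcal C)^{-1}\mathbf m$. At arguments of size $O(\sqrt N)$, the cumulant generating function of $\bar W$ equals its quadratic part up to $\tilde O(N\eta)=o(N)$. The factor $e^{-\lambda|W|^2/2}$ thus contributes at most $\exp[-\frac\lambda2\mathbf m\cdot\mathbf z+o(N)]$. Together with $(\mathbb E\omega\omega')^M=e^{NE^2t^p+o(N)}$, this gives
$$\mathbb EL_vL_{v'}\le D^{-N/2}e^{NE^2\Xi+o(N)},\qquad D=1-s^2t^{2p-2},$$
$$\Xi=[A(\mathbb 1+sA)^{-1}]_{11}=\frac{t^p-st^{2p-2}}{D+s(p-1)t^{p-2}\bar t^{\,2}} .$$

The denominator is $\det(\mathbb 1+sA)>0$, so $\Xi\le0$ when $t^p\le0$. Otherwise put $\gamma=s|t|^{p-2}$. The arithmetic–geometric mean inequality gives
$$D\ge\bar t^{\,2}\sum_{i=0}^{p-2}t^{2i}\ge(p-1)\gamma\bar t^{\,2}.$$
Set $z=\bar t^{\,2}/D$. After cross-multiplication, the last bound yields the first inequality in
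$$s\Xi=\frac{t^2\gamma(1-\gamma)}{D+(p-1)\gamma\bar t^{\,2}}\le\frac{t^2(1-\gamma^2)}{2[D+(p-1)\bar t^{\,2}]}=\frac{1-z}{2[1+(p-1)z]}\le\frac{\ln(1/z)}{2E_p^2}.$$
The second inequality is (5).

The density of $t$ is $O(\sqrt N)\,\bar t^{\,N-3}$, and $\bar t^{\,2}\ge(1-s^2)z$. The integrand in (B5), as a function of $t$, is therefore at most $e^{o(N)}z^{(c'N-3)/2}$, with $c'=1-E^2/(sE_p^2)>0$. Finally, $z\le(1-t^2)/(1-s^2t^2)\le1$, and this bound stays away from $1$ when $|t|\ge t_0$. This proves (B5).

### 4. Nearly orthogonal frames

Components of Hermite degree $i$ in the two frames have covariance $O(r^i)$. Up to a negligible error,
$$M(\mathbb E\omega\omega'-1)=N\,\mathbb E\Psi\Psi'+O(N\eta r^p+N\eta^2r^2).\tag{B6}$$
With (B3) and (B4), this gives for all frames
$$\mathbb E\mathcal L_{\mathsf f}\mathcal L_{\mathsf f'}\le Ce^{CNr^3}.\tag{B7}$$
Let $T_{\mathsf f}=\eta\sum_j\Psi(x_j,y_j)$, so that $\mathbb ET_{\mathsf f}T_{\mathsf f'}=N\mathbb E\Psi\Psi'$. For $r\le\theta$ we claim
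$$\mathbb E\mathcal L_{\mathsf f}\mathcal L_{\mathsf f'}=1+N\mathbb E\Psi\Psi'+\tilde O(M^{-1/2}),\qquad \mathbb E\mathcal L_{\mathsf f}T_{\mathsf f'}=N\mathbb E\Psi\Psi'+\tilde O(M^{-1/2}).\tag{B8}$$

Call the two coordinates of the span orthogonal to $\mathsf f$ *outer*. Expand a Hermite polynomial of degree $n$ in $(x',y')$ in terms of $(x,y)$ and the outer coordinates. Its terms of outer degree $i$ have coefficients $O(\theta^{n-i})$. Hence, if $f$ is a function of $(x,y)$ with bounded $L^2$ norm times an outer monomial of degree $i\le2$,
$$\mathbb E[f\omega(\omega'-1)]=\tilde O(\eta\theta^{p-i}+\eta^2\theta^{2-i})=\tilde O(\eta^2\theta^{2-i}).\tag{B9}$$

Under $\omega$ alone, the four unprimed components of $\bar W$ have negligible means and variances $\mathsf v_1,\mathsf v_2,1,1$, with $\mathsf v_i=1+O(\eta)$. By (B9), under $\mathbb E_*$ their means are $\tilde O(\sqrt M\eta^2\theta)=\tilde O(\eta)$, and their variances change by $\tilde O(\eta^2)$. The same holds for the primed components. All off-diagonal covariances are $O(\theta^{p-2}+\eta)=\tilde O(\eta)$.

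For a Gaussian vector, the means and off-diagonal covariances affect $\mathbb Ee^{-\lambda|\cdot|^2/2}$ only at second order. Replacing $\bar W$ by a Gaussian vector costs $O(M^{-1/2})$, by Lindeberg's argument. Replacing $W$ by $\bar W$ costs $\tilde O(M^{-1/2})$, by (B9) for $\chi^2$ and Hoeffding's inequality. Therefore
$$\mathbb E_*e^{-\lambda|W|^2/2}=\frac1{(1+\lambda\mathsf v_1)(1+\lambda\mathsf v_2)(1+\lambda)^2}+\tilde O(M^{-1/2}).$$
The same calculation under $\omega$ shows that this equals $\kappa^2(1+\lambda)^{-4}$ to the same accuracy. By (B4), dropping the last factor in (B3) costs $\tilde O(\eta^2)$. Since $N\mathbb E\Psi\Psi'=\tilde O(\eta)$, Eq. (B6) gives the first part of (B8).

For the second part, split $T_{\mathsf f'}$ by outer degree and use the planted law.

- Under $\omega^{\otimes M}$, the part of degree zero has mean $N\mathbb E\Psi\Psi'+O(N\eta\theta^p)$ and standard deviation $O(\sqrt N\theta^p)$. The bounded change of density shifts its mean by $O(\sqrt N\theta^p)$.
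- Parts of odd degree have conditional mean zero.
- For even degree $i\ge2$, averaging the outer coordinates of $Z_j$ produces a factor $O(|a_j|^i)$. Outside a negligible event, $\max_j|a_j|=\tilde O(M^{-1/2})$. These parts contribute $\tilde O(\eta\theta^{p-2}+\eta/M)$.

All errors are $\tilde O(M^{-1/2})$, which proves (B8).

### 5. Truncation

For independent uniform frames, $\mathbb P(r>x)\le8e^{-Nx^2/2}$. By (B7), we can choose $t_0>0$ so small that pairs with $\theta<r\le t_0$ contribute negligibly to $\iint\mathbb E\mathcal L_{\mathsf f}\mathcal L_{\mathsf f'}$.

For sufficiently small $\epsilon>0$, let $\mathcal A_{\mathsf f}$ be the event that $m(v),m(u)\le\theta/2$ and
$$\Lambda_{v,u}\le e^{N(\beta^2\Sigma/2+\epsilon)},\qquad \int\Lambda_{v,u'}\,du'\le e^{\epsilon N},\qquad \int_{u'\cdot u\ge t_0^2/2}\Lambda_{v,u'}\,du'\le e^{-2\epsilon N}.\tag{B10}$$
Here $u'$ runs over unit vectors orthogonal to $v$.

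The complement of $\mathcal A_{\mathsf f}$ has negligible planted probability. The overlap conditions follow from Gaussian tails. The first inequality in (B10) follows from Hoeffding's inequality, since $\mathbb E_\omega\ln\Lambda_{v,u}=N\beta^2\Sigma/2+o(N)$. For the other two, integrate out the coordinates orthogonal to $v,u,u'$ and bound the remaining Gaussian penalty by one. This gives
$$\mathbb E\mathcal L_{\mathsf f}\Lambda_{v,u'}\le\exp\Big[N\beta^2\sum_{i\ge2}\pi_i(u\cdot u')^i+o(N)\Big]\le e^{N\beta^2\Sigma\,(u\cdot u')^2+o(N)}.$$
Now integrate over $u'$, and use (B2) and Markov's inequality.

Let $\tilde\Lambda$ and $\tilde{\mathcal L}$ denote the weights multiplied by $1_{\mathcal A_{\mathsf f}}$. Fix $v$ and any unit vector $\hat n$, and let $\mathsf m$ be the $\tilde\Lambda$-mass of the cap $\{u:u\cdot\hat n>t_0\}$. Two independent samples from the normalized restriction to this cap have mean overlap at least $t_0^2$. Their overlap is therefore at least $t_0^2/2$ with probability at least $t_0^2/2$. By (B10), $\mathsf m^2t_0^2/2\le\mathsf m\,e^{-2\epsilon N}$, so $\mathsf m\le Ce^{-2\epsilon N}$.

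Consider pairs of frames in which an overlap involving $u$ exceeds $t_0$ in modulus. Integrating over $u$, then $u'$, then the centers, shows that they contribute at most $e^{-2\epsilon N+\epsilon N+o(N)}$ to $\iint\mathbb E\tilde{\mathcal L}_{\mathsf f}\tilde{\mathcal L}_{\mathsf f'}$. The same holds with $u$ and $u'$ exchanged. Pairs with $|t|>t_0$ contribute at most $Ce^{(2\epsilon-c)N}$, by (B5). Thus the whole region $r>\theta$ is negligible.

Let $\mathcal D_{\mathsf f}=\tilde{\mathcal L}_{\mathsf f}-1-T_{\mathsf f}$ and $\Gamma=\mathbb E\mathcal D_{\mathsf f}\mathcal D_{\mathsf f'}$. The planted second moment of $T_{\mathsf f'}$ is polynomially bounded. Truncation therefore changes the terms of $\Gamma$ that are linear in $\mathcal L$ negligibly, and it can only decrease the quadratic term. By (B8), $\Gamma\le\tilde O(M^{-1/2})$ for $r\le\theta$, while $\iint_{r>\theta}|\Gamma|$ is negligible. Since $\iint\Gamma=\mathbb E(\int\mathcal D)^2\ge0$, this one-sided bound implies
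$$\iint|\Gamma|\le2\iint\Gamma_+=\tilde O(M^{-1/2}).\tag{B11}$$

### 6. Proof of Proposition 4

Draw $(v,w)$ uniformly, conditioned on $|v\cdot w-\sqrt q|\le1/N$. This event has probability $(1-q)^{N/2}e^{o(N)}$. Let $u$ be the direction of the component of $w$ orthogonal to $v$. Both $w$ and the frame $(v,u)$ are uniform. Let $\hat L(w)$ be the average of $\tilde{\mathcal L}_{\mathsf f}$ given $w$, and let $\bar L$ be the average of $\hat L$ over the lengths $|Z_j|$. It vanishes outside $\Omega$.

We apply the same averages to $\tilde{\mathcal L}=1+T+\mathcal D$. If $r\le\theta$, then $|w\cdot w'|\le2\theta$. By (3), (B11) and Jensen's inequality, uniformly in $\ell\ge0$,
$$\mathbb E\Big|\int\bar{\mathcal D}\,Y_\ell\Big|^2=\tilde O\big(M^{-1/2}N^{-\min(\ell,p)/2}\big).$$
This contributes $\tilde O(N^{-1/2})$ to each quantity in (B1).

To evaluate $\bar T$, expand $\Psi$ in Hermite polynomials of $w\cdot Z$ and $\hat n\cdot Z$, where $\hat n\perp w$ completes the plane of the frame. The addition formula
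$$h_p(\sqrt q\,x+\sqrt{1-q}\,y)=\sum_i\sqrt{\pi_i}\,h_{p-i}(x)h_i(y)$$
shows that the coefficient of $h_p(w\cdot Z)$ is $\mathcal E_0+O(1/N)$, where $\mathcal E_0=Eq^{p/2}+\beta\Sigma$.

Put $X=\sqrt N\,w\cdot B$. Averaging $(w\cdot Z)^i(\hat n\cdot Z)^n$ over $\hat n$ and $|Z|$ gives $X^i$ times the $n$th Gaussian moment, plus a polynomial in $X$ with coefficients $O(1/N)$. By (2), the average of $\Psi$ is therefore $\mathcal E_0\sqrt{d_p}P_p(w\cdot B)$ plus a centered remainder of $L^2$ norm $O(1/N)$. The sum of these remainders in $\bar T$ has mean square $O(\eta^2M/N^2)=O(1/N)$. This proves (B1) with $\mathcal E_N=\mathcal E_0$.

For the entropy, (B10) gives
$$\sup\hat L\le e^{N(I+\epsilon)+o(N)}\int L_v\,dv,\qquad \int\hat L\le Ce^{\epsilon N}\int L_v\,dv .$$
By (B5) and rotation invariance, $\mathbb E\bar L^2\le e^{N(I+2\epsilon)+o(N)}$. Jensen's inequality then gives $\mathbb E\bar L\ln\bar L\le N(I+2\epsilon)+o(N)$. Letting $E\uparrow E_p$ and $\epsilon\downarrow0$ sufficiently slowly proves the proposition for $\beta\ge\beta_c$.

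For $\beta<\beta_c$, add independent fictitious teacher units until there are $M'=\lceil M\beta_c^2/\beta^2\rceil$. Apply the result at $\beta_c$, and average over the added units. Jensen's inequality preserves (B1), and the energy becomes $\beta_c\sqrt{M/M'}+o(1)\to\beta$.

Our density is symmetric in the teacher units. For a symmetric density relative to a product measure, the relative entropy of the first $n$ variables is convex in $n$, by the chain rule (Han's inequality). The entropy bound is therefore multiplied by at most $M/M'$, and becomes $N\beta^2/2+o(N)$. ∎

## Appendix C: Derivation of the plateau and the learning curve

### 1. From the trial density to a student

Let $g$ have pure parity, let $p\ge3$ have that parity, and suppose $b_p\to b\in(0,\infty)$. We turn $\bar L$ into a probability density that matches the teacher exactly in low degrees.

Polynomials $Q$ of degree at most $p$ on the sphere satisfy $\|Q\|_4\le C_p\|Q\|_2$, uniformly in $N$ [17]. Since $\Omega^c$ has vanishing volume, Hölder's inequality gives $\|Q\|_2\le C\int_\Omega|Q|$. By the Hahn–Banach theorem, each such $Q$ equals $\Pi_{\le p}f$ for some $f$ supported in $\Omega$ with $\|f\|_\infty\le C\|Q\|_2$.

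Apply this to
$$Q=\Pi_{\le p-2}(\nu-L_1),\qquad L_1=\big[(1-N^{-1/7})\bar L+N^{-1/7}\big]1_\Omega .$$
For $1\le\ell\le p-2$ we have $\mathbb E\|\Pi_\ell\nu\|_2^2=d_\ell/M=O(1/N)$. Together with (B1), this gives $\|f\|_\infty\le N^{-1/7}$ with probability tending to one. Then $\mu=L_1+f$ is a probability density on $\Omega$, with $\mu\le\bar L+1$. It has the following properties.

- For $\ell\le p-2$, $\Delta_\ell=0$.
- In degree $p$, $\mu Y_p=b\mathcal E(\beta)\,\nu Y_p+o(M^{-1/2})$, because $\eta M/\sqrt{d_p}\to b$.
- In higher degrees, $\sum_{\ell\ge p+2}c_{\ell,N}M|\mu Y_\ell|^2\to0$, by (B1) and $M/d_{p+2}\to0$.

Degrees $p\pm1$ have zero weight in (4). Thus $\varepsilon_g(\mu)=\varepsilon_\beta+o(1)$, with $\varepsilon_\beta$ as in (10). Drawing $K$ units independently from $\mu$, as in Maurey's sampling argument [18], gives
$$\mathbb E_J\,\varepsilon_g\le\varepsilon_g(\mu)+\frac{k(1)M}{2K}.\tag{C1}$$

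### 2. Proof of Theorem 1(b)

By (C1), it suffices to find a suitable $\mu$. Let $p\ge3$ be the largest degree of the parity of $g$ with $\lim b_p>0$.

If this limit is finite, use Appendix C 1. Since $\mathcal E$ takes every value in $(0,E_p)$, we can make $\varepsilon_\beta$ arbitrarily close to $\lim\varepsilon_*$.

If the limit is infinite, fix $\beta$ and divide the teacher into blocks whose sizes $M_a$ differ by at most one. Choose the sizes so that each block has $b_p\to1/\mathcal E(\beta)$. Average the functions from Proposition 4 with weights $M_a/M$. For $\ell\ge1$, the vectors $\int GY_\ell$ of different blocks are independent and centered, so the second bound in (B1) persists. The first persists by convexity. By independence of the blocks, restriction to $\Omega$ removes negligible expected mass. Since $M/d_{p+2}\to0$, Appendix C 1 applies and now gives $\Delta_p\to0$, as required.

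If no such $p$ exists, then $\varepsilon_*\to\frac12\sum_{\ell\ge3}c_\ell$. First consider $n$ orthonormal teacher units. Let $w\propto\sum_j\pm B_j$, with independent signs of mean $n^{-1/2}$. All overlaps have modulus $n^{-1/2}$, and
$$\varepsilon_g=\frac12\sum_\ell c_\ell\,n\Big\|\mathbb Ew^{\otimes\ell}-\frac1n\sum_jB_j^{\otimes\ell}\Big\|^2 .$$
The factor multiplying $c_\ell$ is $0$ for $\ell=1$ and at most $1/n$ for $\ell=2$. For $\ell\ge3$ it is $1+O(n^{-1/4})$, because $n\|\mathbb Ew^{\otimes\ell}\|^2\le n\,\mathbb E|w\cdot w'|^3=O(n^{-1/2})$.

Now divide the random teacher into blocks of sizes between $n$ and $2n$, and average these measures with weights $M_a/M$. Since $\max_{i\ne j}|B_i\cdot B_j|\to0$, all student–teacher overlaps are at most $2n^{-1/2}$. The block errors are independent and centered, so $\mathbb E\varepsilon_g\le\varepsilon_*+O(n^{-1/4})+o(1)$. Together with part (a), Markov's inequality bounds $\mathbb P(\varepsilon_g>\varepsilon_*+\delta)$ by $O(n^{-1/4})/\delta+o(1)$. Since $n$ is arbitrary, the claim follows. ∎

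### 3. Proof of Theorem 2

Equation (9) has a positive root by continuity. Fix one, and define
$$f_N(\alpha')=-\frac1{NK}\ln\int_{\tilde m\le\delta_N}e^{-\alpha'NK\varepsilon_g}\prod_idJ_i .$$
This function is concave, with derivative $\langle\varepsilon_g\rangle_{\alpha'}$.

Use (A1) with $a=\beta/(\alpha'c_{p,N}b)$ in degree $p$, and with $a=1$ in the higher degrees. After the restriction is dropped, the integral factorizes over the units. Lemma 3 gives $f_N\ge f_--o(1)$, where
$$f_-(\alpha')=\frac{\alpha'}2\sum_{\ell>p}c_\ell+\frac\beta b-\frac{\beta^2}{2\alpha'c_pb^2}-F(\beta).$$

For the upper bound, insert $\mu^{\otimes K}$ from Appendix C 1 into the Gibbs variational principle. By (C1),
$$f_N(\alpha')\le\alpha'\varepsilon_\beta+U_N+o(1),\qquad U_N=\frac1N\int(\bar L+1)\ln(\bar L+1)\ge0 .$$
Proposition 4 and the inequality $(x+1)\ln(x+1)\le x\ln x+x+1$ give $\mathbb EU_N\le I(\beta)+o(1)$.

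By (9) and $F=\beta\mathcal E-I$, the line $f_+(\alpha')=\alpha'\varepsilon_\beta+I(\beta)$ is tangent to $f_-$ at $\alpha'=\alpha$. Comparing the two bounds there gives $U_N\ge I(\beta)-o(1)$. With the bound on its mean, this forces $U_N\to I(\beta)$ in probability.

Hence $f_--o(1)\le f_N\le f_++o(1)$ at every fixed $\alpha'>0$. By concavity, $f_N'(\alpha)$ lies between the left and right difference quotients of $f_N$. Letting $N\to\infty$ and then shrinking the increment gives $f_N'(\alpha)\to\varepsilon_\beta$.

Finally, $\varepsilon_\beta$ determines $\beta$, because $1-b\mathcal E(\beta)=\beta/(\alpha c_pb)>0$. The root of (9) is therefore unique. ∎
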